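# Distributional treatment effect with finitely many latent types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin (2026) estimates the distribution of treatment effect from two proxies, assuming that the potential outcomes are independent given one of $K$ latent types. I determine how much this finite support restricts the answer before any proxy is used. Throughout, the outcomes have continuous marginal distributions. When the two marginals are equal, the possible shares of losers form exactly the interval $\frac12\pm\frac12(1-1/K)^2$. For arbitrary marginals, each Makarov bound moves inward by at most $(2K-1)/(2K^2)$, and a scalar recursion brackets the number of types needed to reach a given share. When the Makarov bound is attained at a unique interior point of contact order $r>1$, and the marginals are strictly increasing on a common support, I find the exact rate $K^{-r/(r-1)}$ and its constant. With equal marginals, ordering the types by stochastic dominance in both arms asymptotically doubles the least share of losers. These results give lower bounds on the discretization error of $K$-type probability models and on estimation risk when proxies may be arbitrarily weak.

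**Keywords:** distributional treatment effect, finite mixture, Makarov bounds, discretization, weak proxies.

## 1 Introduction

A randomized experiment reveals the distribution of the treated outcome $Y(1)$ and that of the untreated outcome $Y(0)$. It does not reveal the share of losers,
$$\theta=\Pr\{Y(1)\le Y(0)\}.$$
Even when the two distributions are continuous and identical, $\theta$ can be any number in $(0,1)$.

Shin (2026) point identifies $\theta$ by assuming that the potential outcomes are independent given a latent variable $U$, for which two proxies are observed. For estimation and inference, $U$ is assumed to take $K$ values. This assumption is motivated in part as an approximation to a continuous latent variable, and correcting the resulting bias is left for future work. Several questions follow. Which values of $\theta$ can $K$ types produce at all? How large must the approximation error be? What remains when the proxies are weak?

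The goal of this paper is to answer these questions by studying the range of $\theta$ over all $K$-type models with given continuous marginals.

Consider a simple example with two equally likely types. For the first type, $Y(0)$ is uniform on $[0,\frac12]$ and $Y(1)$ is uniform on $[\frac14,\frac34]$. For the second, each outcome is uniform on the rest of $[0,1]$. Both marginals are uniform, and $\theta=3/8$. No two-type model with equal marginals has fewer losers. With $K$ types and equal marginals, I show that the exact minimum is
$$c_K=\frac{2K-1}{2K^2}.$$
Thus, when the marginals are equal, choosing $K=5$ already asserts that between 18% and 82% of the population loses.

For general marginals, $c_K$ is the largest possible gap between the $K$-type bound and the unrestricted bound of Makarov (1982). I also find the smallest possible gap for each width of the Makarov interval. The rate at which the gap closes depends on the marginals. It is $1/K$ when they are equal, $1/K^2$ at a unique interior quadratic contact, and Gaussian in $K$ for a positive normal shift. Every power $K^{-a}$ with $a\ge1$ occurs.

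As an illustration, I revisit the application in Shin (2026), where the Makarov interval has width 0.952. Treating the outcomes as continuous, the choice $K=5$ alone reduces this width to between 0.592 and 0.688.

This paper contributes to the literature on partial identification of the treatment effect distribution. The bounds given only the marginals are due to Makarov (1982), Rüschendorf (1982) and Frank et al. (1987); see Fan and Park (2010) for treatment effects. Later work considers mutually stochastically increasing outcomes (Frandsen and Lefgren, 2021), subgroups (Kaji and Cao, 2023) and monotone response (Côté and Wang, 2026). The conditional independence approach goes back to Carneiro et al. (2003), and Henry et al. (2014) partially identify finite mixtures using a variable that shifts the mixture weights. To my knowledge, the restriction that the number of types alone places on $\theta$ has not been derived.

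This paper also contributes to optimal transport with a bound on the nonnegative rank of the coupling (Forrow et al., 2019; Scetbon and Cuturi, 2022). For continuous marginals, that literature bounds the approximation error from above under a Lipschitz cost. The cost here is a discontinuous indicator, and I obtain matching upper and lower bounds.

The rest of the paper proceeds as follows. Section 2 sets up the model and Section 3 states the bounds. Section 4 draws the consequences for discretization and estimation, and Section 5 contains the illustration. Proofs are in the Appendix.

## 2 Model

Let $F_d$ be the distribution function of $Y(d)$ and $Q_d$ its quantile function, for $d=0,1$. Both are identified under random assignment.

**Assumption 1.** *(continuous outcomes)* $F_0$ and $F_1$ are continuous.

**Assumption 2.** *($K$ types)* There is a latent variable $U\in\{1,\dots,K\}$ such that $Y(1)$ and $Y(0)$ are independent given $U$.

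A *$K$-type model* is a joint distribution that satisfies both assumptions. Types of probability zero are allowed and ignored. Write
$$p_k=\Pr\{U=k\},\quad A_k(y)=\Pr\{Y(0)\le y\mid U=k\},\quad B_k(y)=\Pr\{Y(1)\le y\mid U=k\}.$$
The functions $A_k$ and $B_k$ are continuous, so ties have probability zero, and
$$F_0=\sum_kp_kA_k,\qquad F_1=\sum_kp_kB_k,\qquad \theta=\sum_kp_k\ell_k,\quad\text{where }\ell_k=\int B_k\,dA_k. \tag{1}$$

Let $\Theta_K$ be the set of values of $\theta$ over all $K$-type models with marginals $F_0,F_1$. This is the identified set without proxies. It is an interval: moving each $(A_k,B_k)$ linearly toward $(F_0,F_1)$ preserves the marginals and connects every model to independence. Denote its endpoints by $\underline\theta_K$ and $\overline\theta_K$.

The Makarov bounds are
$$\underline\theta_\infty=\sup_y\{F_1(y)-F_0(y)\},\qquad \overline\theta_\infty=1-\sup_y\{F_0(y)-F_1(y)\}.$$
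Their width is $1-V$, where $V=\sup(F_1-F_0)+\sup(F_0-F_1)$ is the Kuiper distance between the marginals.

*Remark 1.* I state results for the lower endpoint. Exchanging the two arms gives the upper endpoint. Replacing $Y(0)$ by $Y(0)+\delta$ gives pointwise results for $\Pr\{Y(1)-Y(0)\le\delta\}$.

## 3 Identification

### 3.1 Sharp bounds

Define
$$b_K(V)=\min_{x\ge0}\Big\{x+\tfrac12\big[1-K(V+x)\big]_+^2\Big\}
=\begin{cases}c_K-V&\text{if }V\le (K-1)/K^2,\\[2pt] \tfrac12[1-KV]_+^2&\text{otherwise.}\end{cases}$$
Substituting $z=V+x$ shows that $b_K(V)\ge c_K-V$ for every $V\ge 0$.

**Theorem 1.** *Under Assumptions 1–2,*
$$b_K(V)\ \le\ \underline\theta_K-\underline\theta_\infty\ \le\ c_K. \tag{2}$$
*For every $V\in[0,1]$, the first inequality is an equality when $Y(0)$ is uniform on $[0,1]$ and $Y(1)$ is uniform on $[V,1+V]$. If $F_0=F_1$, then*
$$\Theta_K=[c_K,\,1-c_K],$$
*and each endpoint is attained by a model in which the conditional medians of both outcomes are strictly increasing in the type.*

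*Proof.* See Appendix A.1.

Applying (2) to both endpoints gives, for all continuous marginals,
$$\Big|\,(\overline\theta_K-\underline\theta_K)-(1-1/K)^2\,\Big|\le V. \tag{3}$$

Theorem 1 also restricts the hypothesis of a Pareto improvement, which is the first motivating question in Shin (2026). A $K$-type model can have $\theta=0$ only if $\sup(F_0-F_1)\ge1/K$. If the distribution functions never differ by more than 0.05, at least twenty types are needed.

The reason is that a type consisting mostly of winners carries most of its probability upward across a single threshold. Unless the marginals differ there, the same amount must cross downward, and every unit that does so is a loser. Some type has probability at least $1/K$.

### 3.2 The number of types for arbitrary marginals

The next result uses the full shape of the marginals. Fix a target $\lambda\in(\underline\theta_\infty,1)$. Start from $s_0=0$ and $y_0=-\infty$. As long as $s_{i-1}+\lambda<1$, set
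$$y_i=Q_1(s_{i-1}+\lambda),\qquad s_i=F_0(y_i). \tag{4}$$
Since $s_i\ge F_1(y_i)-\underline\theta_\infty=s_{i-1}+\lambda-\underline\theta_\infty$, both sequences increase strictly and the recursion stops. Let $N(\lambda)$ be the number of steps.

**Theorem 2.** *Under Assumptions 1–2, for every $\lambda\in(\underline\theta_\infty,1)$:*

**a.** *If $K\ge N(\lambda)+1$, some $K$-type model has $\theta\le\lambda$.*

**b.** *If $K<N(\lambda)/2$, every $K$-type model has $\theta\ge\lambda$.*

*Part a can fail at $K=N(\lambda)$, and part b can fail at $K=N(\lambda)/2$.*

*Proof.* See Appendix A.2.

For regular marginals the factor of two disappears asymptotically, which yields exact rates.

**Theorem 3.** *Let Assumptions 1–2 hold, with the marginals fixed and $K\to\infty$.*

**a.** *(interior contact) Suppose that $F_0$ and $F_1$ have the same interval as support and are strictly increasing on it. Let $H=F_1\circ Q_0$, extended continuously to $[0,1]$. Suppose that $H(s)-s$ has a unique maximizer $s^*$ on $[0,1]$, that $0<s^*<1$, and that for some $\kappa>0$ and $r>1$,*
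$$H(s)-s=\underline\theta_\infty-\kappa|s-s^*|^r(1+o(1))\quad\text{as }s\to s^*.$$
*Then*
$$\underline\theta_K-\underline\theta_\infty\ \sim\ \kappa^{-1/(r-1)}\left(\frac{2\pi}{r\sin(\pi/r)\,K}\right)^{r/(r-1)}.$$

**b.** *(normal shift) If $Y(0)\sim\mathcal N(0,1)$ and $Y(1)\sim\mathcal N(\mu,1)$ with $\mu>0$, then $\underline\theta_\infty=0$ and $\log\underline\theta_K\sim-\mu^2K^2/8$.*

*Proof.* See Appendix A.3.

When $H$ is twice differentiable with $H''(s^*)<0$, the gap in part a is asymptotic to $2\pi^2/(|H''(s^*)|K^2)$. Every $r>1$ is possible: take $H(s)=s+\kappa(2^{-r}-|s-\frac12|^r)$ with $\kappa$ small.

### 3.3 Latent rank invariance

Shin (2026) interprets $U$ as a latent rank by requiring some functional of a conditional outcome distribution to increase in $U$. By Theorem 1, imposing this on the medians, even in both arms, does not narrow $\Theta_K$ when the marginals are equal. Ordering the entire conditional distributions does narrow it for large $K$.

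**Assumption 3.** *(stochastically ordered types)* $A_1\ge\dots\ge A_K$ and $B_1\ge\dots\ge B_K$ pointwise.

**Theorem 4.** *Let Assumptions 1–3 hold and $F_0=F_1$. Then*
$$\theta+2\theta^2\ \ge\ \frac2K\big(1-\sqrt\theta\big)^3 .$$
*Some such model has $\theta\le2/(K+1)$. Hence the infimum of $\theta$ over these models is $(2+o(1))/K$.*

*Proof.* See Appendix A.4.

## 4 Limits on implementation

### 4.1 Discretization

Suppose that a $K$-type probability model is fitted to a population with more types. If the fit reproduces the marginals, its value of $\theta$ lies in $\Theta_K$. This holds however informative the proxies are.

**Proposition 1.**

**a.** *Over all models with continuous marginals and any finite number of types, the supremum of the distance from the true $\theta$ to $\Theta_K$ is exactly $c_K$.*

**b.** *Let $F_0=F_1=F$ be continuous. The true $\theta$ can be arbitrarily close to zero. Every $K$-type model whose two marginals are continuous and uniformly within $\varepsilon$ of $F$ has $\theta\ge c_K-2\varepsilon$.*

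*Proof.* See Appendix A.5.

Discretizing scalar heterogeneity in a smooth model typically gives an error of order $K^{-2}$, as in Bonhomme et al. (2022). For the share of losers, the worst case is of order $K^{-1}$.

Shin (2026) mentions the jackknife as a possible correction. By Theorems 1 and 3, $\underline\theta_K-\underline\theta_\infty$ can be asymptotic to $CK^{-a}$ for any $a\ge1$. An extrapolation $(2^b\underline\theta_{2K}-\underline\theta_K)/(2^b-1)$ cancels this leading term only if $b=a$. No single choice of $b$ therefore works for all marginals.

These statements concern fits that are probability models. Under misspecification, the moment estimator in Shin (2026) may imply signed conditional densities, and its limit need not lie in $\Theta_K$. A limit outside $\Theta_K$ refutes the model.

### 4.2 Weak proxies

Now suppose that $K$ is correct. Let $\mathcal M_K$ contain the distributions with marginals $F_0,F_1$ that satisfy Assumptions 1–3 of Shin (2026) with $K$ types, with treatment $D$ assigned by an independent fair coin.

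I use two facts about that class. First, every member satisfies Assumption 2 above. Second, the following conditions together are sufficient for membership:

- $Y(1)$, $Y(0)$ and two discrete proxies $X,Z$ are mutually independent given $U$.
- The matrices of probabilities of $X$ given $U$, and of $U$ given $Z$, have rank $K$.
- The $A_k$ are distinct, and the $B_k$ are distinct.

**Proposition 2.** *Under Assumption 1, for every sample size $n$,*
$$\inf_{\hat\theta}\ \sup_{\mathcal M_K}\ \mathbf E|\hat\theta-\theta|=\tfrac12\big(\overline\theta_K-\underline\theta_K\big).$$
*Here $\hat\theta$ may use $F_0$, $F_1$ and $n$ independent observations of $(Y(D),D,X,Z)$. When $F_0=F_1$, this minimax risk is $\frac12(1-1/K)^2$.*

*Proof.* See Appendix A.5.

The reduction to the identified set is a standard weak identification argument, as in Dufour (1997). Theorem 1 supplies the value. The proposition is consistent with the pointwise asymptotic normality in Shin (2026). It shows what can be guaranteed when the rank conditions have no quantitative margin.

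## 5 Empirical illustration

Shin (2026) studies the effect of a workplace wellness program on medical spending. The rank diagnostics suggest $K\ge3$, and the main results use $K=5$. At $\delta=0$, the reported widths are 0.952 for the Makarov bounds, 0.774 for the Frandsen–Lefgren bounds, and 0.315 for the confidence interval based on the proxies.

I take the first number as a population value and treat spending as continuous, so that $V=0.048$. The calculation ignores sampling error and ties at zero spending. Equation (3) gives the following, rounded outward.

| $K$ | Width of $\Theta_K$ is at least | Width of $\Theta_K$ is at most |
|---|---|---|
| 3 | 0.396 | 0.493 |
| 4 | 0.514 | 0.611 |
| 5 | 0.592 | 0.688 |

For each of these values of $K$, the finite support alone gives a shorter interval than both benchmark bounds. Thus $\Theta_K$ is a more demanding benchmark for the information that the proxies add.

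## 6 Conclusion

A finite support for the latent variable restricts the distribution of treatment effect. With equal continuous marginals, it forces the shares of winners and losers each to be at least $(2K-1)/(2K^2)$. The same number is the exact worst-case error of the best $K$-type approximation to $\theta$ that preserves the marginals.

I have not found a formula for $\underline\theta_K$ at every finite $K$ and every pair of marginals, nor the exact finite-$K$ minimum under Assumption 3. Another open direction is to combine these bounds with proxies whose rank is greater than one but less than $K$.

---

## APPENDIX

## A Proofs

In Lemmas 1 and 2, $Y(0)\sim A$ and $Y(1)\sim B$ are independent with continuous distribution functions, and $\ell=\int B\,dA$. Points $y$ range over $[-\infty,\infty]$. For an interval $I$, I write $A(I)$ for its probability under $A$.

### A.1 Proof for Theorem 1

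**Lemma 1.** *Let $d^-=\sup(B-A)$, $d^+=\sup(A-B)$ and $v=d^-+d^+$. Then $v\le1$ and*
$$\ell\ge d^-+\tfrac12(1-v)^2.$$

The case $d^-=0$ is the familiar bound on the area under an ROC curve in terms of the Kolmogorov distance.

*Proof.* Choose $y^*$ with $B(y^*)-A(y^*)=d^-$. Put $g=A(y^*)$ and $h=1-B(y^*)$, so that $d^-=1-g-h$. We have $A-B\le g$ to the left of $y^*$ and $A-B\le h$ to the right. Hence $1-v=g+h-d^+\ge0$.

To the left of $y^*$, $B\ge[A-d^+]_+$. To the right, $B\ge\max\{1-h,\,A-d^+\}$. Since $A(Y(0))$ is uniform,
$$\ell\ \ge\ \tfrac12[g-d^+]_+^2+(1-g)(1-h)+\tfrac12[h-d^+]_+^2 .$$
Also $(1-g)(1-h)=d^-+gh$.

The triangle $\{(s,t):s\le g,\ t\le h,\ s+t\ge d^+\}$ has area $\frac12(1-v)^2$. Its part with $s,t\ge0$ has area at most $gh$. Its parts with $t<0$ and with $s<0$ have areas $\frac12[g-d^+]_+^2$ and $\frac12[h-d^+]_+^2$. Adding these three areas proves the lemma. ∎

*Lower bound.* Define $d_k^-$ and $v_k$ as in Lemma 1 for each type. By (1), $\sum_kp_kd_k^-=\underline\theta_\infty+x$ for some $x\ge0$. The functions $p_k(A_k-B_k+d_k^-)$ are nonnegative, and their sum is
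$$F_0-F_1+\underline\theta_\infty+x\ \le\ V+x.$$
The $k$-th function has supremum $p_kv_k$, so $p_kv_k\le V+x$ for every $k$. By Lemma 1 and Jensen's inequality,
$$\theta\ \ge\ \underline\theta_\infty+x+\tfrac12\Big(1-\sum_kp_kv_k\Big)^2\ \ge\ \underline\theta_\infty+x+\tfrac12[1-K(V+x)]_+^2\ \ge\ \underline\theta_\infty+b_K(V).$$

*A construction.* I use a block version of the cyclic shift of ranks behind the Makarov bounds (Frank et al., 1987). Fix $0\le a\le\lambda<1$. Let $U$ be uniform on $\{1,\dots,K\}$. Given $U=k$, draw $R$ and $R'$ independently and uniformly from $[\frac{k-1}K,\frac kK]$. Set
$$S=(R-a)\bmod1,\quad T=(R'+\lambda-a)\bmod1,\quad Y(0)=Q_0(S),\quad Y(1)=Q_1(T).$$
Both $S$ and $T$ are uniform, so this is a $K$-type model with the required marginals. Outside an event of probability at most $\lambda$, neither rank wraps around, and then $T-S=R'-R+\lambda$. For $z\ge0$,
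$$\Pr\{R-R'\ge z\}=\tfrac12[1-Kz]_+^2. \tag{5}$$

*Upper bound.* Let $x_K=(K-1)/K^2$ and $\lambda=\underline\theta_\infty+x_K$. If $\lambda\ge1$, the upper bound in (2) is trivial. Otherwise use the construction. The event $Y(1)\le Y(0)$ implies
$$T=F_1(Y(1))\le F_1(Y(0))\le S+\underline\theta_\infty.$$
Without wrapping, this requires $R-R'\ge x_K$. By (5), $\theta\le\lambda+1/(2K^2)=\underline\theta_\infty+c_K$.

*Equality.* For the uniform marginals in the theorem, $\underline\theta_\infty=0$, the Kuiper distance is $V$, and $Y(1)\le Y(0)$ means $T+V\le S$. Take $\lambda=[x_K-V]_+$. By (5),
$$\theta\le\lambda+\tfrac12[1-K(V+\lambda)]_+^2=b_K(V).$$

If $F_0=F_1$, the construction with $\lambda=x_K$ attains $c_K$ for any $a$. Exchanging the arms attains $1-c_K$, and $\Theta_K$ is an interval.

Finally, take $a=\lambda/2$. Only type 1 wraps in $S$, and only type $K$ wraps in $T$. Each does so with conditional probability $K\lambda/2<1/2$. Every conditional median of a rank therefore lies inside the unwrapped part of its shifted cell. These parts are ordered by type, and $Q_0,Q_1$ are strictly increasing by Assumption 1. ∎

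### A.2 Proof for Theorem 2

For an interval $I=(y,y']$, define its *excess* as $x(I)=B(y')-A(y)-\ell$. Write $x_k(I)$ for the excess of type $k$. By (1),
$$\sum_kp_kx_k(I)=F_1(y')-F_0(y)-\theta. \tag{6}$$

**Lemma 2.**

**a.** *Among any disjoint intervals, at most two have positive excess.*

**b.** *Fix $y^*$ and let $e=\ell+A(y^*)-B(y^*)$. Then $e\ge0$. Let $I,I'$ be disjoint intervals, each contained in $(-\infty,y^*]$ or in $(y^*,\infty)$. If $x(I')\ge x(I)>0$, then*
$$x(I)^2\le e\,\{A(I)+B(I)\}.$$

*Proof.* **a.** Take three disjoint intervals $(y_i,y_i']$ in increasing order. Let $d=\min_i\{B(y_i')-A(y_i)\}$ and $s=A(y_2)$, and suppose $d>\ell$. We have $B\ge d$ on $(y_2,\infty)$ and $B\ge d+s$ on $(y_3,\infty)$. Also $1-A(y_3)\ge d$. Thus
$$\ell\ge d(1-s)+s\{1-A(y_3)\}\ge d,$$
a contradiction.

**b.** Reorder the line by placing $(y^*,\infty)$ before $(-\infty,y^*]$. In this order, $Y(1)$ precedes $Y(0)$ with probability
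$$\ell-\Pr\{Y(1)\le y^*<Y(0)\}+\Pr\{Y(0)\le y^*<Y(1)\}=e.$$
So $e\ge0$. One of $I,I'$ entirely precedes the other in the new order. Hence $e\ge B(I)A(I')$ or $e\ge A(I)B(I')$.

Next, for any interval $I=(y,y']$,
$$B(y')-A(y)\le\Pr\{Y(1)\le y',\ Y(0)>y\}\le\ell+A(I)B(I).$$
The last step holds because, on the displayed event, either $Y(1)\le Y(0)$ or both outcomes lie in $I$. Thus $x(I)\le A(I)B(I)$, and likewise for $I'$. It follows that
$$x(I)^2\le x(I)x(I')\le A(I)B(I)A(I')B(I')\le e\max\{A(I),B(I)\}.\qquad∎$$

*Part a.* Write $N=N(\lambda)$. Partition $[0,1]$ into the cells $(s_{i-1},s_i]\cap[0,1-\lambda]$ for $i\le N$, and a last cell $(1-\lambda,1]$. Draw a cell $U$ with probability equal to its length, and draw $R,R'$ independently and uniformly from it. Set
$$Y(0)=Q_0(R),\qquad Y(1)=Q_1\big((R'+\lambda)\bmod1\big).$$
The marginals are correct. In cell $i\le N$, almost surely $R\le F_0(y_i)$ and $F_1(y_i)<R'+\lambda<1$. Hence $Y(0)\le y_i<Y(1)$. Only the last cell can contain losers, so $\theta\le\lambda$.

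*Part b.* Suppose $\theta<\lambda$. By (4), the right side of (6) equals $\lambda-\theta>0$ for each of the $N$ disjoint intervals $(y_{i-1},y_i]$. Each interval therefore has positive excess for some type. Lemma 2.a gives $N\le2K$.

*The two thresholds.* Let $F_0=F_1$, $K\ge2$ and $\lambda=1/(K+1)$. Then $s_i=i\lambda$ and $N(\lambda)=K$, while $\underline\theta_K=c_K>\lambda$. So part a can fail at $K=N(\lambda)$.

For part b, fix $0<d<1/(2K)$ and place $K$ groups consecutively on the line. Each group consists of four consecutive intervals. They carry, uniformly and in this order, untreated mass $(1-d)/K$, treated mass $d/K$, untreated mass $d/K$ and treated mass $(1-d)/K$. Here $\underline\theta_\infty=0$, and taking the group as the type gives $\theta=d^2$. For $\lambda\in(d^2,d/K)$, recursion (4) moves from $j/K$ to $(j+1-d)/K$ and then to $(j+1)/K$. Thus $N(\lambda)=2K$, although $\theta<\lambda$. ∎

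### A.3 Proof for Theorem 3

The next lemma removes the factor of two when the excesses are large enough.

**Lemma 3.** *Suppose that a $K$-type model has $\theta\le\lambda$, where $\lambda>\underline\theta_\infty$. Let $y^*$ satisfy $F_1(y^*)-F_0(y^*)=\underline\theta_\infty$. Let $I_i=(y_i,y_i']$, $i=1,\dots,N$, be disjoint intervals, each on one side of $y^*$ as in Lemma 2.b. Put*
$$E_i=F_1(y_i')-F_0(y_i)-\lambda,\qquad m_i=F_0(I_i)+F_1(I_i).$$
*If, for some $M>0$ and every $i$, we have $E_i>0$ and $E_i^2\ge m_i(\lambda-\underline\theta_\infty)/M$, then $N\le K+M$.*

*Proof.* Let each type mark one interval on which its excess is largest. At most $K$ intervals are marked. For an unmarked interval $I_i$, let $\mathcal K_i=\{k:x_k(I_i)>0\}$. A type in $\mathcal K_i$ also has positive excess on the interval it marked. By Lemma 2.a, the sets $\mathcal K_i$ are therefore disjoint.

Let $e_k=\ell_k+A_k(y^*)-B_k(y^*)\ge0$. For an unmarked interval, (6), Lemma 2.b and the Cauchy–Schwarz inequality give
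$$E_i\le\sum_{k\in\mathcal K_i}\sqrt{p_ke_k}\,\sqrt{p_k\{A_k(I_i)+B_k(I_i)\}}\le\Big(m_i\sum_{k\in\mathcal K_i}p_ke_k\Big)^{1/2}.$$
Hence $m_i>0$ and $\sum_{k\in\mathcal K_i}p_ke_k\ge(\lambda-\underline\theta_\infty)/M$. Since
$$\sum_kp_ke_k=\theta-\underline\theta_\infty\le\lambda-\underline\theta_\infty,$$
at most $M$ intervals are unmarked. ∎

Let $K^*(\lambda)$ be the least number of types in a model with $\theta\le\lambda$.

*Part a.* Applying $F_0$ to both outcomes, we may assume that $F_0(s)=s$ and $F_1=H$ on $[0,1]$. Put $g(s)=\underline\theta_\infty+s-H(s)$. This function is continuous and nonnegative, and it vanishes only at $s^*$. For $\lambda=\underline\theta_\infty+\eta$ with small $\eta>0$, define
$$w(u)=\eta+\kappa|u|^r,\qquad J(\eta)=\int_{\mathbb R}\frac{du}{w(u)}=C\eta^{-(r-1)/r},\qquad C=\frac{2\pi\kappa^{-1/r}}{r\sin(\pi/r)}.$$
I show that $K^*(\lambda)\sim J(\eta)$ as $\eta\to0$.

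Fix $\gamma\in(0,\frac14)$. Choose $0<\rho<\min\{s^*,1-s^*\}$, independent of $\eta$, such that $w$ is $\gamma$-Lipschitz on $[-\rho,\rho]$ and
$$(1-\gamma)w(u)\le\eta+g(s^*+u)\le(1+\gamma)w(u)\quad\text{for }|u|\le\rho.$$
The $O(1)$ terms below depend on $\gamma$ but not on $\eta$.

The upper bound is the usual count of iterations through a narrow channel, as in Pomeau and Manneville (1980). Recursion (4) reads $s_i-s_{i-1}=\eta+g(s_i)$. Steps ending outside $[s^*-\rho,s^*+\rho]$ have lengths bounded away from zero, so there are $O(1)$ of them. At most one step enters this neighborhood. On a step of length $h$ contained in it,
$$w\le w(s_i-s^*)+\gamma h\le\{(1-\gamma)^{-1}+\gamma\}h.$$
Each such step contributes at least $\{(1-\gamma)^{-1}+\gamma\}^{-1}$ to $J(\eta)$. Theorem 2.a gives
$$K^*(\lambda)\le\{(1-\gamma)^{-1}+\gamma\}J(\eta)+O(1).$$

For the lower bound, let $u_0=0$ and $u_{j+1}=u_j+h_j$, where $h_j=w(u_j)/(1-4\gamma)$. For each $j$ with $u_{j+1}\le\rho$, take the two intervals
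$$(s^*+u_j,\ s^*+u_{j+1}]\quad\text{and}\quad(s^*-u_{j+1},\ s^*-u_j].$$
We have $\int_{u_j}^{u_{j+1}}du/w\le(1-4\gamma)^{-1}$ for every $j$, and $\int_{|u|>\rho}du/w=O(1)$. There are thus at least $(1-4\gamma)J(\eta)-O(1)$ such intervals.

At either endpoint $z$ of such an interval $(y,y']$,
$$\eta+g(z)\le(1+\gamma)\{w(u_j)+\gamma h_j\}\le(1-2\gamma)h_j.$$
In the notation of Lemma 3, it follows that
$$E=h_j-\eta-g(y')\ge2\gamma h_j,\qquad m=2h_j+g(y)-g(y')\le3h_j.$$
Since $h_j\ge\eta$, we get $E^2\ge\gamma^2\eta\,m$. Lemma 3 with $y^*=s^*$ and $M=\gamma^{-2}$ gives
$$K^*(\lambda)\ge(1-4\gamma)J(\eta)-O(1).$$

As $\gamma$ is arbitrary, $K^*(\lambda)\sim J(\eta)$. Fix $\varepsilon\in(0,1)$ and let $\eta_\pm=(1\pm\varepsilon)(C/K)^{r/(r-1)}$. For large $K$, we have $K^*(\underline\theta_\infty+\eta_+)\le K<K^*(\underline\theta_\infty+\eta_-)$. Hence $\eta_-\le\underline\theta_K-\underline\theta_\infty\le\eta_+$.

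*Part b.* Let $\Phi$ be the standard normal distribution function, and set $\lambda=\Phi(-z)$ with $z\to\infty$. Recursion (4) gives $y_1=\mu-z$ and $y_i\ge y_{i-1}+\mu$. It stops once $y_i\ge z$. By Theorem 2.a, $K^*(\lambda)\le2z/\mu+2$.

Fix $\gamma\in(0,1)$. The interval $[-(1-\gamma)z,(1-\gamma)z]$ contains at least $2(1-\gamma)z/(\mu+\gamma)-1$ disjoint intervals of the form $(y,y+\mu+\gamma]$. Uniformly over them,
$$\Phi(y+\gamma)-\Phi(y)=e^{-y^2/2+O(z)},\qquad m=e^{-y^2/2+O(z)}.$$
Since $\lambda\le e^{-z^2/2}$, also $E=\Phi(y+\gamma)-\Phi(y)-\lambda=e^{-y^2/2+O(z)}$ for large $z$. Therefore
$$E^2/m\ge e^{-(1-\gamma)^2z^2/2-O(z)}\ge\lambda$$
for large $z$. Lemma 3 with $y^*=-\infty$ and $M=1$ gives $K^*(\lambda)\ge2(1-\gamma)z/(\mu+\gamma)-2$.

Thus $K^*(\Phi(-z))\sim2z/\mu$. For each $\varepsilon\in(0,1)$ and large $K$, the value $\underline\theta_K$ therefore lies between $\Phi(-(1+\varepsilon)\mu K/2)$ and $\Phi(-(1-\varepsilon)\mu K/2)$. The claim follows from $\log\Phi(-z)\sim-z^2/2$. ∎

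### A.4 Proof for Theorem 4

Apply the common distribution function to both outcomes. This gives uniform variables $S$ (untreated) and $T$ (treated), and it preserves $\theta$ and Assumptions 2–3. Let $A_k,B_k$ now denote their conditional distribution functions. Since $S$ and $T$ have equal means, we can define
$$\tau=\mathbf E[T-S]_+=\mathbf E[S-T]_+ .$$
I bound $\tau$ from below using the number of types, and from above using their order.

*Lower bound on $\tau$.* For each $k$, choose $t_k$ with $B_k(t_k)=1-A_k(t_k)$, and call this common value $z_k$. Independence gives $\ell_k\ge z_k^2$, so $\sum_kp_kz_k\le\sqrt\theta$.

Given $U=k$, both ranks have densities at most $1/p_k$. Hence the conditional means of $[T-t_k]_+$ and $[t_k-S]_+$ are each at least $p_k(1-z_k)^2/2$. Restricting to the event $S\le t_k<T$ and using independence,
$$\mathbf E\big[[T-S]_+\mid U=k\big]\ge p_k(1-z_k)^3.$$
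By the Cauchy–Schwarz and Jensen inequalities,
$$\tau\ge\sum_kp_k^2(1-z_k)^3\ge\frac1K\Big(\sum_kp_k(1-z_k)^{3/2}\Big)^2\ge\frac{(1-\sqrt\theta)^3}K. \tag{7}$$

*Upper bound on $\tau$.* Let $W=U+\xi$, where $\xi$ is an independent uniform variable on $(0,1)$. Let $(W',S',T')$ be an independent copy of $(W,S,T)$. For $j>k$, Assumption 3 gives $\int B_j\,dA_k\le\min\{\ell_j,\ell_k\}$. Thus the event $\mathcal G=\{W>W',\ T\le S'\}$ satisfies
$$\Pr(\mathcal G)\le\sum_{j>k}p_jp_k\frac{\ell_j+\ell_k}2+\frac12\sum_kp_k^2\ell_k=\frac\theta2.$$

Since $S'$ is uniform, $\tau=\Pr\{T\le S'<S\}$. Split this event according to the order of $W$ and $W'$, and exchange the two copies on the part where $W<W'$:
$$\tau=\Pr\{W>W',\ T\le S'<S\}+\Pr\{W>W',\ T'\le S<S'\}.$$
The first event is $\mathcal G\cap\{S'<S\}$. The second is contained in the union of $\mathcal G\cap\{S<S'\}$ and $\{T'<S',\ S<S'<T\}$.

Equal marginals give $\Pr\{S<t<T\}=\Pr\{T<t<S\}\le\theta$ for every $t$. Conditioning on the primed copy, the event $\{T'<S',\ S<S'<T\}$ therefore has probability at most $\theta^2$. So $\tau\le\theta/2+\theta^2$. Together with (7), this proves the inequality.

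*A construction.* Divide $[0,1]$ into consecutive cells $J_0,\dots,J_K$ of equal length, and let $p_k=1/K$. Given $U=k$, draw $S$ uniformly from $J_{k-1}$ with probability $K/(K+1)$, and from $J_K$ otherwise. Independently, draw $T$ uniformly from $J_k$ with probability $K/(K+1)$, and from $J_0$ otherwise. Both marginals are uniform, Assumption 3 holds, and
$$\theta\le1-\Big(\frac K{K+1}\Big)^2\le\frac2{K+1}.$$
The infimum of $\theta$ thus tends to zero. By continuity it satisfies the inequality in the theorem, so $K$ times the infimum tends to 2. ∎

### A.5 Proofs for Propositions 1 and 2

*Proposition 1.* The true $\theta$ lies between the Makarov bounds. By (2), applied at both endpoints, its distance to $\Theta_K$ is at most $c_K$. With equal marginals and $K'$ types, the true $\theta$ can equal $c_{K'}$, which tends to zero as $K'\to\infty$. This proves part a and the first claim of part b.

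For a $K$-type model with marginals $\tilde F_0,\tilde F_1$ within $\varepsilon$ of $F$, combine (2) with $b_K(V)\ge c_K-V$ to get
$$\theta\ge c_K-\sup(\tilde F_0-\tilde F_1)\ge c_K-2\varepsilon.\qquad∎$$

*Proposition 2.* The midpoint of $\Theta_K$ attains the stated upper bound.

For the lower bound, take two $K$-type models whose values of $\theta$ are arbitrarily close to the two endpoints. In each, split types if necessary so that all $K$ probabilities are positive. For each arm, cut the marginal into consecutive quantile cells with probabilities $p_1,\dots,p_K$. Mix the conditional distribution of type $k$, with weight $t$, with the marginal conditioned on cell $k$.

This preserves the marginals. The conditional distributions are affine in $t$ and distinct at $t=1$, so they are distinct for all but finitely many $t$. Choose such a $t$ arbitrarily small, and call the resulting shares of losers $\theta'$ and $\theta''$.

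In both models, generate $X$ and $Z$ independently given $U$, and independently of the outcomes given $U$. Each proxy equals $U$ with probability $\varepsilon>0$, and is otherwise a fresh uniform draw from $\{1,\dots,K\}$. The matrix $\varepsilon I+(1-\varepsilon)\mathbf 1\mathbf 1^\top/K$ is invertible. By Bayes' rule, so is the matrix of $U$ given $Z$. Both models therefore belong to $\mathcal M_K$.

At $\varepsilon=0$ the two observed distributions coincide. For $\varepsilon>0$, each sample distribution is within total variation distance $2n\varepsilon$ of that common distribution. Hence, for any estimator,
$$\mathbf E'|\hat\theta-\theta'|+\mathbf E''|\hat\theta-\theta''|\ge|\theta'-\theta''|\,(1-4n\varepsilon).$$
Let $\varepsilon\to0$, and then let $\theta'$ and $\theta''$ approach the endpoints. The value for equal marginals follows from Theorem 1. ∎
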